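# On the stability and transience of nonlinear state-space models on Hadamard manifolds, with applications to sampling and stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains of the form $\phi_{k+1}=\mathrm{Exp}_{\phi_k}(\alpha(\phi_k,U_{k+1}))$ on a Hadamard manifold of dimension at least two. The main example is the geodesic Langevin algorithm. Suppose that the curvature is bounded above by a negative constant, or that the manifold is a symmetric space of noncompact type. We prove that this algorithm then escapes to infinity almost surely, for every strongly convex potential and every step size. Under pinched negative curvature, it can be geometrically ergodic for a convex potential only if the potential is globally Lipschitz.

We also locate the transition from Euclidean behavior. If the radial curvature at distance $r$ is asymptotic to $-A(\log r/r)^2$, the critical step size for the potential $r^2/2$ is exactly $2(1-e^{-1/\sqrt A})$. On the negatively curved and symmetric spaces above, with curvature bounded below, we obtain a sharp step-size threshold for stochastic gradient computations of barycenters with Gaussian noise. We also show that a standard zeroth-order method with constant step size diverges there on strongly convex functions.

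## 1 Introduction

Let $\mathsf X$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold with nonpositive sectional curvature. Consider the recursion
$$\phi_{k+1}=\mathrm{Exp}_{\phi_k}\big(\alpha(\phi_k,U_{k+1})\big),\tag{1.1}$$
where the $U_k$ are i.i.d. and $\alpha(x,u)\in T_x\mathsf X$ is measurable. Given a smooth orthonormal frame $\iota_x:\mathbb R^n\to T_x\mathsf X$, a vector field $s$ and a step size $\gamma>0$, the basic case is the auto-regressive model
$$\phi_{k+1}=\mathrm{Exp}_{\phi_k}\big(-\gamma s(\phi_k)+\iota_{\phi_k}U_{k+1}\big).\tag{1.2}$$
For $s=\nabla f$ and $U_1\sim\mathcal N(0,2\gamma I_n)$, this is the geodesic unadjusted Langevin algorithm (ULA), designed to sample the density proportional to $e^{-f}$.

Gissler, Durmus and Auger [12] gave verifiable conditions for the irreducibility and aperiodicity of state-space models on manifolds. They applied them to evolution strategies, for which [11] describes later progress, and to (1.2). Their conditions give ergodicity once positive recurrence is known. They do not decide when (1.2) is recurrent.

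In $\mathbb R^n$, ULA is geometrically ergodic for small $\gamma$ if $f$ is strongly convex and $|\nabla f|$ grows linearly. Transience is associated with superlinear drifts [22]. On manifolds, convergence has been proved in compact settings [3, 17] and for Lipschitz dissipative drifts [7]. Stochastic gradient methods have been analyzed with rescaled steps [4] or under Lyapunov conditions [9]. However, on hyperbolic space no strongly convex function has a Lipschitz gradient [8, 14], so even $f=d(o,\cdot)^2/2$ falls outside the standard assumptions. The closest work on recurrence is that of Armstrong and King [1], who use comparison geometry to classify negatively curved random walks with moment bounds on their increments.

We show that the Euclidean picture fails, and determine how much curvature it takes to break it. A long step aimed at $o$ misses its direction by a polynomially small angle, and curvature amplifies this error exponentially. The geodesic therefore turns away early and spends most of its length moving outward. For $f=d(o,\cdot)^2/2$, the Euclidean contraction factor $|1-\gamma|$ becomes the expansion factor $1+\gamma$. This also happens on the manifold of positive definite matrices with determinant one, although it contains many flat subspaces.

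These results concern infinite time horizons. They do not contradict error bounds on finite time intervals.

Section 2 states the assumptions and the general results. Section 3 applies them to Langevin sampling, stochastic gradient descent and zeroth-order optimization. Section 4 contains the proofs, and Appendix A lists the standard facts that they use.

## 2 Main results

### 2.1 The model and assumptions

Throughout, $\mathsf X$ is a Hadamard manifold of dimension $n\ge2$. We fix $o\in\mathsf X$ and write $r(x)=d(o,x)$, $B_R=\{r\le R\}$ and $\mathrm{Log}_x=\mathrm{Exp}_x^{-1}$. The notation $x\to\infty$ means $r(x)\to\infty$.

Let $\nu_x$ be the uniform probability measure on the unit sphere $S_x\subset T_x\mathsf X$. Let $\mu_x$ be the law of $\alpha(x,U_1)$, and let $P$ be the kernel of (1.1). The chain **escapes** if $\phi_k\to\infty$ almost surely from every initial point. An escaping chain has no invariant probability measure.

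We use the following assumptions on the steps.

**H1.** There is $M<\infty$ such that every $\mu_x$ has a Lebesgue density bounded by $M$.

**H2.** There are $M',p\ge0$ such that, for all $x$, all integers $j\ge1$ and all Borel $\Omega\subset S_x$,
$$\mu_x\{v:\ j\le|v|<j+1,\ v/|v|\in\Omega\}\le M'j^p\,\nu_x(\Omega).$$

**H3.** For every $R$, $\mu_x(|v|\le R)\to0$ as $x\to\infty$.

**H4.** For every $R>0$, $\inf_{x\in B_R}\mu_x(|v|>2R)>0$.

By polar coordinates, H1 implies H2. For the auto-regressive model we assume the following.

**H5.** The field $s$ is locally Lipschitz. The variable $U_1$ has a finite second moment and a bounded, positive, lower semicontinuous density.

Under H5, the model (1.2) satisfies H1. It satisfies H4 because a ball of radius $2R$ cannot meet two sufficiently distant unit balls. It satisfies H3 if $|s(x)|\to\infty$.

Our last assumption concerns the manifold.

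**H6.** Either the sectional curvature is at most $-\kappa$ for some $\kappa>0$, or $\mathsf X$ is a symmetric space of noncompact type, of any rank.

### 2.2 Main results

Euclidean analyses typically rest on a drift condition for $V=1+r^2$. Our first result shows that such a condition restricts the geometry, whatever the drift.

**Theorem 2.1.** *Assume H1. Suppose that there are a measurable $V:\mathsf X\to[1,\infty)$ and constants $C,p_1,p_2>0$, $\lambda\in(0,1)$ such that*
$$C^{-1}(1+r)^{p_1}\le V\le C(1+r)^{p_2},\qquad PV\le\lambda V+C.\tag{2.1}$$
*Then $\log\mathrm{vol}(B_R)=O(\log^2R)$ as $R\to\infty$.*

A non-flat Hadamard manifold that covers a compact manifold has exponential volume growth [2]. Among such covers, H1 and (2.1) can therefore hold together only on $\mathbb R^n$.

The scale $\log^2R$ is exact. For planes $\Pi\subset T_x\mathsf X$ containing $\nabla r(x)$, consider
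$$-\sec(\Pi)\,r(x)^2/\log^2r(x).$$
Let $A_-\le A_+$ be its lower and upper limits, over all such planes, as $x\to\infty$. Define
$$\Gamma(A)=2\big(1-e^{-1/\sqrt A}\big),\qquad\Gamma(0)=2,\qquad\Gamma(\infty)=0.$$

**Theorem 2.2 (Critical step size).** *Consider (1.2) under H5.*

1. *If $\liminf_{x\to\infty}\gamma|s(x)|/r(x)>\Gamma(A_-)$, then $\liminf_k r(\phi_k)^{1/k}>1$ almost surely from every initial point.*
2. *If $s(x)+\mathrm{Log}_xo$ is bounded and $\gamma<\Gamma(A_+)$, then (2.1) holds with $V=1+r^2$, and the chain is geometrically ergodic.*

Thus, if $A_-=A_+=A$ and $s=\nabla(r^2/2)$, the critical step size is $\Gamma(A)$. We make no claim at $\gamma=\Gamma(A)$.

Every $A\in(0,\infty)$ occurs for a rotationally symmetric metric. For such a metric, Lemma 4.2 gives $\log\mathrm{vol}(B_R)\sim\frac{n-1}2\sqrt A\log^2R$. The order in Theorem 2.1 is therefore attained.

Under H6, the drift need not grow linearly to cause transience.

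**Theorem 2.3.** *Assume H6.*

1. *Under H2, H3 and H4, the chain (1.1) escapes.*
2. *Assume H2 and H3. Let $\widehat P$ be a Markov kernel with $\widehat P(x,A)\le P(x,A)$ whenever $x\notin A$. If $\widehat P$ is reversible for a probability measure $\pi$ with unbounded support, it has no spectral gap in $L^2(\pi)$.*
3. *There is $M_0>0$, depending only on $\mathsf X$, such that every chain satisfying H1 with $M<M_0$ escapes.*

Part 2 covers every Metropolis–Hastings correction of $P$. Part 3 says that sufficiently spread-out noise in (1.2) cannot be stabilized by any feedback $s$.

## 3 Applications

All potentials $f$ below are $C^1$ with locally Lipschitz gradient, and convexity is geodesic. If $f$ is $m$-strongly convex, then
$$|\nabla f|\ge\langle\nabla f,\nabla r\rangle\ge mr-|\nabla f(o)|.\tag{3.1}$$
A **barycenter potential** is a function $f=\frac1{2J}\sum_{i=1}^Jd(\cdot,y_i)^2$. It is $1$-strongly convex, and $\nabla f(x)+\mathrm{Log}_xo$ is bounded, by (A1). Both parts of Theorem 2.2 apply to these potentials.

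### 3.1 The geodesic Langevin algorithm

**Theorem 3.1.** *Assume H6, and run ULA with any $\gamma>0$ from any initial point.*

1. *If $|\nabla f(x)|\to\infty$, then ULA escapes. If also $e^{-f}$ is integrable, its Metropolis-adjusted version is not geometrically ergodic.*
2. *If $f$ is strongly convex, then $\liminf_kr(\phi_k)^{1/k}>1$ almost surely.*
3. *If $f$ is a barycenter potential, then $r(\phi_k)^{1/k}\to1+\gamma$ almost surely.*

The full cone of positive definite matrices of size at least two, with its affine-invariant metric, is the product of $\mathbb R$ and the determinant-one submanifold. For a barycenter potential, ULA splits along this product. It therefore escapes on the full cone as well.

For pinched negative curvature we can treat all convex potentials.

**Theorem 3.2.** *Suppose that $-b^2\le\sec\le-\kappa<0$ and that $f$ is convex.*

1. *If $f$ is not globally Lipschitz, then ULA is not geometrically ergodic for any $\gamma>0$. If moreover $\log(1+|\nabla f|)=o(r)$, then ULA escapes for every $\gamma>0$.*
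2. *If $f$ is globally Lipschitz and $\liminf_{x\to\infty}f(x)/r(x)>(n-1)b$, then ULA is geometrically ergodic for all sufficiently small $\gamma$.*

Among convex potentials with the growth required in part 2, a geometrically ergodic step size thus exists if and only if $f$ is Lipschitz. Part 2 follows from a standard drift computation, which we state separately.

**Proposition 3.3.** *Suppose that $\sec\ge-b^2$, where $b>0$. Let $s$ be bounded and locally Lipschitz, with $\liminf_{x\to\infty}\langle s,\nabla r\rangle>(n-1)b$. Then (1.2), with $U_1\sim\mathcal N(0,2\gamma I_n)$, is geometrically ergodic for all sufficiently small $\gamma$.*

For a barycenter potential, this applies to $s=\nabla f/\max(1,|\nabla f|/L)$ with any $L>(n-1)b$. Truncation, introduced in [22] for superlinear drifts, thus repairs the instability.

### 3.2 Stochastic gradient descent with decreasing step sizes

Let the $U_k$ be standard Gaussian, let $\gamma_k>0$, and consider
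$$\phi_{k+1}=\mathrm{Exp}_{\phi_k}\big(-\gamma_k(\nabla f(\phi_k)+\iota_{\phi_k}U_{k+1})\big),\qquad k\ge1.$$

**Theorem 3.4.** *Assume H6 and fix any initial point.*

1. *If $f$ is strongly convex, $(\gamma_k)$ is bounded and $k\gamma_k\to\infty$, then $\phi_k\to\infty$ with positive probability.*
2. *Suppose that the curvature is bounded below, $f$ is a barycenter potential and $\gamma_k=a/k$. If $0<a\le1$, then $\phi_k$ converges almost surely to the minimizer. If $a>1$, then $\phi_k\to\infty$ with positive probability.*

In $\mathbb R^n$, the iteration in part 2 converges for every $a>0$. Here the steps $1/k$ of the inductive mean [23] lie exactly on the stability boundary.

### 3.3 A zeroth-order example

The random gradient-free method of [19] has Riemannian versions [16]. With one sample per step and the exponential map, it is (1.1) with $U_1\sim\mathcal N(0,I_n)$ and
$$\alpha(x,u)=-\gamma\,\frac{f(\mathrm{Exp}_x(h\iota_xu))-f(x)}h\,\iota_xu.$$

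**Theorem 3.5.** *Assume H6 and that the curvature is bounded below. If $f$ is strongly convex, this chain escapes for all $\gamma,h>0$.*

## 4 Proofs

Constants $c,C>0$ may change from line to line. The labels (A1)–(A8) refer to Appendix A.

### 4.1 Preliminary results

**Lemma 4.1.** *Assume H4. If $E$ is a shift-invariant event and $\mathbb P_x(E)\to1$ as $x\to\infty$, then $\mathbb P_x(E)=1$ for every $x$.*

*Proof.* A step longer than $2R$ starting in $B_R$ leaves $B_R$. The exit time from $B_R$ is therefore almost surely finite. By the strong Markov property, $\mathbb P_x(E)\ge\inf_{y\notin B_R}\mathbb P_y(E)$. Let $R\to\infty$. ∎

#### 4.1.1 Deflection of a geodesic

**Lemma 4.2.** *If $0<a<\sqrt{A_-}$, then $\mathrm{Hess}\,r\ge a\log r/r$ on $(\nabla r)^\perp$ for large $r$. If $a>\sqrt{A_+}$, the reverse inequality holds for large $r$.*

*Proof.* Choose $a_1$ strictly between $a$ and the relevant $\sqrt{A_\pm}$. Apply (A2) with a continuous $G\ge0$ equal to $a_1^2\log^2\rho/\rho^2$ for large $\rho$. It suffices to show that $\psi'/\psi\sim a_1\log\rho/\rho$.

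Set $\ell=\log\rho$ and $y=\rho\psi'/(\ell\psi)>0$. For large $\ell$,
$$\frac{dy}{d\ell}=(1-1/\ell)y+\ell(a_1^2-y^2).$$
Fix $\varepsilon>0$. For large $\ell$, this derivative is at least $1$ when $y\le a_1-\varepsilon$, and at most $-1$ when $y\ge a_1+\varepsilon$. Hence $y\to a_1$. ∎

For $v\in T_x\mathsf X$, write $v^\perp$ for its component orthogonal to $\nabla r(x)$.

**Lemma 4.3.** *Fix $\delta\in(0,1/2)$. The following hold when $r=r(x)$ is large enough.*

1. *Let $0<a<\sqrt{A_-}$ and $\beta=e^{-(1+2\delta)/a}$. If $|v|\le3r$ and $|v^\perp|\ge3r^{-\delta}$, then*
$$r(\mathrm{Exp}_xv)\ge|v|-(1-2\beta)r-Cr/\log r.$$
2. *Let $a>\sqrt{A_+}$ and $\beta=e^{-(1-2\delta)/a}$. If $\langle v,\nabla r\rangle<0$ and $|v^\perp|\le r^{\delta-1}|v|$, then*
$$r(\mathrm{Exp}_xv)\le\max\{r-|v|,\ |v|-(1-2\beta)r\}+r^{1-2\delta}.$$

*Proof.* Set $\rho(t)=r(\mathrm{Exp}_x(tv/|v|))$, $u=\rho'$ and $w=\sqrt{1-u^2}$. Then $w(0)=|v^\perp|/|v|$. If $w(0)=0$, only part 2 is relevant, and it is immediate.

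Otherwise the geodesic avoids $o$ and is nowhere radial. Let $H(t)>0$ be the value of $\mathrm{Hess}\,r$ on its normalized transverse velocity. Then
$$u'=(1-u^2)H,\qquad(\log w)'=-H\rho'.\tag{4.1}$$

*Part 1.* Here $w(0)\ge r^{-1-\delta}$. Suppose that $\rho$ first reaches $\beta r$ at time $t_1$. By convexity it decreases until then. Lemma 4.2 and (4.1) give
$$0\ge\log w(t_1)\ge-(1+\delta)\log r+a\int_{\beta r}^r\frac{\log\rho}\rho\,d\rho
\ge-(1+\delta)\log r+(1+2\delta)\log(\beta r).$$
This is impossible for large $r$.

Thus $\beta r<\rho\le4r$ on $[0,|v|]$, and there $H\ge H_0:=a\log(\beta r)/(4r)$. Consequently,
$$\int_0^{|v|}(1-|u|)\,dt\le\int_0^{|v|}\frac{u'}{H_0}\,dt\le\frac2{H_0}.$$
Since $\rho$ is convex,
$$|v|-2/H_0\le\int_0^{|v|}|u|\,dt=r+\rho(|v|)-2\min_{[0,|v|]}\rho\le r+\rho(|v|)-2\beta r.$$

*Part 2.* On $[0,(1-\beta)r]$ we have $\rho\ge\beta r$. As long as $u<0$ on this interval,
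$$\log w\le(\delta-1)\log r+a\int_{\beta r}^r\frac{\log\rho}{\rho}\,d\rho\le-\delta\log r.$$
Hence $u\le-1+r^{-2\delta}$, and by continuity this persists on the whole interval. It follows that $\rho(t)\le r-t+r^{1-2\delta}$ there. For later times, use that $\rho$ is $1$-Lipschitz. ∎

#### 4.1.2 Spherical averages

In higher rank, some directions see no curvature, and Lemma 4.3 is not sufficient. We use Harish-Chandra's spherical function instead. It is a classical tool for random walks on semisimple groups; see [5].

**Lemma 4.4.** *Assume H6. There are continuous functions $\xi:T\mathsf X\to(0,\infty)$ and $N:T\mathsf X\to[0,\infty)$ with the following properties, where*
$$\Xi(x)=\xi(\mathrm{Log}_xo),\qquad D(x)=N(\mathrm{Log}_xo).$$

1. *On each tangent space, $N$ is positively homogeneous and $C$-Lipschitz, and $N(v)\ge c|v|$.*
2. *We have $|\log\xi(v)+N(v)|\le C\log(2+|v|)$, and $\log\Xi$ is $C$-Lipschitz.*
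3. *For all $x$ and $t\ge0$,*
$$\int_{S_x}\frac{\Xi(\mathrm{Exp}_x(t\theta))}{\xi(t\theta)}\,\nu_x(d\theta)\le C\,\Xi(x).$$

*The constants do not depend on $o$.*

*Proof.* Suppose first that $\sec\le-\kappa$, and rescale to $\kappa=1$. Take $\xi(v)=(\cosh|v|)^{-1/4}$ and $N(v)=|v|/4$. Parts 1 and 2 are clear, as is part 3 at $x=o$.

For $x\ne o$, let $\vartheta$ be the angle between $\theta$ and $\mathrm{Log}_xo$. By (A3),
$$\cosh r(\mathrm{Exp}_x(t\theta))\ge\cosh r(x)\,\cosh t\,(1-|\cos\vartheta|).\tag{4.2}$$
Part 3 follows, since $(1-|\cos\vartheta|)^{-1/4}$ is integrable on the sphere for $n\ge2$.

Now let $\mathsf X=G/K$ be symmetric, with the notation of (A6). For $x=go$ and $v\in T_x\mathsf X$, put $Y=dg^{-1}v\in\mathfrak p$ and define
$$\xi(v)=\Xi_G(\exp Y),\qquad N(v)=\varpi(Y^+).$$
These values do not depend on the choice of $g$, and $\Xi(go)=\Xi_G(g)$. Parts 1 and 2 follow from (A6). Since $\nu_o$ is $K$-invariant, the integral in part 3 equals
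$$\int_{S_o}\int_K\frac{\Xi_G(gk\exp(t\theta))}{\Xi_G(\exp(t\theta))}\,dk\,\nu_o(d\theta)=\Xi_G(g).\qquad∎$$

In particular, $cr\le D\le Cr$ and $\xi(v)\le Ce^{-c|v|}$. The function $\Xi$ is positive, continuous and tends to zero at infinity.

**Proposition 4.5.** *Assume H6.*

1. *Under H2, for every integer $R\ge1$,*
$$\frac{P\Xi(x)}{\Xi(x)}\le e^{CR}\mu_x(|v|<R)+CM'\sum_{j\ge R}j^pe^{-cj}.\tag{4.3}$$
*In particular, H2 and H3 imply $P\Xi/\Xi\to0$ at infinity.*
2. *Under H1, $P\Xi\le C_{\mathsf X}M\,\Xi$, where $C_{\mathsf X}$ depends only on $\mathsf X$.*
3. *Let $v\in T_x\mathsf X$ be random, with density at most $M$. For $\varepsilon\in(0,1)$ and $z>0$, with probability at least $1-CMe^{-z}$,*
$$D(\mathrm{Exp}_xv)\ge D(x)+(1-\varepsilon)N(v)-C_\varepsilon\log(2+r(x))-z.$$
*The constants depend only on $\mathsf X$ and $\varepsilon$.*

*Proof.* Lemma 4.4 gives
$$\int_{S_x}\Xi(\mathrm{Exp}_x(t\theta))\,\nu_x(d\theta)\le Ce^{-ct}\,\Xi(x).\tag{4.4}$$
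If $|v|<R$, then $\Xi(\mathrm{Exp}_xv)\le e^{CR}\Xi(x)$. If $j\le|v|<j+1$, then $\Xi(\mathrm{Exp}_xv)\le e^C\Xi(\mathrm{Exp}_x(jv/|v|))$. Summing over $j\ge R$, with H2 and (4.4), proves part 1. Integrating (4.4) in polar coordinates proves part 2.

For part 3, let
$$Z=\frac{\Xi(\mathrm{Exp}_xv)}{\Xi(x)\,\xi(v)\,(1+|v|)^{n+1}}.$$
Lemma 4.4(3) and polar coordinates give $\mathbb EZ\le CM$. Thus $\log Z\le z$ with the stated probability. On this event, Lemma 4.4(2) and $r(\mathrm{Exp}_xv)\le r(x)+|v|$ yield
$$D(\mathrm{Exp}_xv)\ge D(x)+N(v)-C\log(2+r(x))-C\log(2+|v|)-z.$$
Finally, $C\log(2+|v|)\le\varepsilon N(v)+C_\varepsilon$. ∎

Part 3 says that a long noisy step adds almost all its length to $D$, wherever it is aimed. We now iterate it.

**Proposition 4.6.** *Assume H6. Consider steps $v_k=-\gamma_ks(\phi_k)+\sigma_k\iota_{\phi_k}U_{k+1}$ with standard Gaussian $U_k$. Suppose that $\gamma_k,\sigma_k$ are positive and bounded, that $\liminf k\sigma_k>0$, and that*
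$$0<\chi<\liminf_{x\to\infty}\frac{N(-s(x))}{D(x)},\qquad\liminf_k\chi k\gamma_k>1.$$
*Then, for some $k_0\ge2$,*
$$\lim_{x\to\infty}\mathbb P\big(D(\phi_{k+1})\ge(1+\chi\gamma_k)D(\phi_k)\text{ for all }k\ge k_0\ \big|\ \phi_{k_0}=x\big)=1.$$

*Proof.* Choose $q>1$ and $k_0\ge2$ such that $1+\chi\gamma_k\ge(1+1/k)^q$ and $\sigma_k\ge c/k$ for $k\ge k_0$. Choose $\varepsilon,\eta>0$ such that $(1-\varepsilon)N(-s)\ge(\chi+\eta)D$ outside a ball. Take $D(x)\ge k_0^q$ large.

Suppose that the required inequalities hold before time $k$, and put $d=D(\phi_k)$. Then
$$d\ge D(x)(k/k_0)^q\ge k^q.$$
With $z=d^{(1-1/q)/2}$, we have $\gamma_kd\ge cz^2$. The conditional density of $v_k$ is at most $Ck^n\le Cd^n$.

Outside an event of conditional probability at most
$$\mathbb P(|U_1|>z)+Cd^ne^{-z}\le C/d,$$
Proposition 4.5(3) and the Lipschitz property of $N$ give
$$D(\phi_{k+1})\ge d+(\chi+\eta)\gamma_kd-Cz\ge(1+\chi\gamma_k)d.$$
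The total failure probability is at most $CD(x)^{-1}\sum_{k\ge k_0}(k_0/k)^q$, which tends to zero. ∎

### 4.2 Proofs of the main results

*Proof of Theorem 2.1.* The argument is a volume count, in the spirit of the lower bound of [14] for noisy gradient oracles.

Choose $\lambda<\lambda_1<\lambda_2<1$ and set $L_t=\{V\le t\}$. For $t$ larger than some $t_0$ and $x\in L_t$, we have $PV(x)\le\lambda_1t$. By Markov's inequality,
$$P(x,L_{\lambda_2t})\ge\eta:=1-\lambda_1/\lambda_2.$$
Let $\mathcal L$ be the Liouville measure. Using H1 and reversing geodesics by (A5),
$$\begin{aligned}
\eta\,\mathrm{vol}(L_t)&\le M\,\mathcal L\{(x,v):x\in L_t,\ \mathrm{Exp}_xv\in L_{\lambda_2t}\}\\
&=M\,\mathcal L\{(y,w):y\in L_{\lambda_2t},\ \mathrm{Exp}_yw\in L_t\}\\
&\le Ct^{n/p_1}\,\mathrm{vol}(L_{\lambda_2t}).
\end{aligned}$$
The last inequality uses $|w|\le\mathrm{diam}(L_t)\le Ct^{1/p_1}$.

After $O(\log t)$ iterations the level is below $t_0$. Hence $\log\mathrm{vol}(L_t)=O(\log^2t)$. Since $B_R\subset L_{C(1+R)^{p_2}}$, the result follows. ∎

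*Proof of Theorem 2.2.* Write $r=r(x)$ and $v=-\gamma s(x)+\iota_xU_1$.

*Part 1.* Choose $g$ with $\Gamma(A_-)<g<\liminf\gamma|s|/r$. If $A_->0$, choose $a,\delta$ in Lemma 4.3(1) such that $g>2(1-\beta)$. If $A_-=0$, then $g>2$, and we take any $\delta\in(0,1/2)$.

The event $|U_1|>r^{\delta/2}$ has probability $O(r^{-\delta})$. The conditions $|U_1|\le r^{\delta/2}$ and $|v^\perp|<3r^{-\delta}$ confine $U_1$ to a cylinder of volume
$$O(r^{\delta/2-(n-1)\delta})=O(r^{-\delta/2}).$$
Thus, with probability $1-O(r^{-\delta/2})$, we have $|v|\ge gr$ and $|v^\perp|\ge3r^{-\delta}$.

On this event, $r(\phi_1)\ge\zeta r$ for a fixed $\zeta>1$ and all large $r$. If $|v|>3r$ or $g>2$, this follows from the triangle inequality. Otherwise it follows from Lemma 4.3(1), since $g-1+2\beta>1$.

Summing the failure probabilities gives
$$\mathbb P_x\big(r(\phi_k)\ge\zeta^kr\text{ for all }k\big)\ge1-Cr^{-\delta/2}.$$
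Apply Lemma 4.1 to the event $\{\liminf r(\phi_k)^{1/k}\ge\zeta\}$.

*Part 2.* Choose $a,\delta$ in Lemma 4.3(2) such that $\gamma<2(1-\beta)$. On the event $|U_1|\le r^{\delta/2}$, we have $v=\gamma\mathrm{Log}_xo+O(r^{\delta/2})$. The lemma applies for large $r$ and gives
$$r(\phi_1)\le(\varrho+o(1))r,\qquad\varrho=\max\{1-\gamma,\gamma-1+2\beta\}\in(0,1).$$
We always have $r(\phi_1)\le3r+C+|U_1|$. The complementary event therefore contributes $o(r^2)$ to $\mathbb E_xr(\phi_1)^2$, and this expectation is bounded on balls. This proves (2.1). Geometric ergodicity follows from (A7). ∎

*Proof of Theorem 2.3.*

*Part 1.* By Proposition 4.5(1), there is $R$ such that $P\Xi\le\Xi/2$ outside $B_R$. Let $\tau$ be the entrance time into $B_R$. The process $\Xi(\phi_{k\wedge\tau})$ is a supermartingale, so
$$\mathbb P_x(\tau<\infty)\le\Xi(x)\big/\min_{B_R}\Xi\longrightarrow0\qquad(x\to\infty).$$
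Also, $\mathbb E_x[\Xi(\phi_k);\tau>k]\le2^{-k}\Xi(x)$ is summable. Hence $\phi_k\to\infty$ almost surely on $\{\tau=\infty\}$. Lemma 4.1 concludes.

*Part 2.* The set $A_\delta=\{\Xi\le\delta\}$ contains the complement of a ball, so $\pi(A_\delta)>0$. As $\delta\to0$, it becomes disjoint from any fixed ball, and $\pi(A_\delta)\to0$. For $x\in A_\delta$,
$$\widehat P(x,A_\delta^c)\le P(x,A_\delta^c)\le\frac{P\Xi(x)}\delta\le\sup_{A_\delta}\frac{P\Xi}\Xi.$$
The right side tends to zero. The Dirichlet form of $\mathbf 1_{A_\delta}$, divided by its variance, therefore tends to zero.

*Part 3.* Take $M_0=1/C_{\mathsf X}$. By Proposition 4.5(2), $\sum_k\mathbb E_x\Xi(\phi_k)<\infty$. ∎

### 4.3 Proofs for the applications

*Proof of Theorem 3.1.* Part 1 follows from Theorem 2.3 and (A8).

If $f$ is strongly convex, (3.1) gives
$$\chi_*:=\liminf_{x\to\infty}N(-\nabla f(x))/D(x)>0.$$
For a barycenter potential, $\chi_*=1$. Proposition 4.6 and Lemma 4.1 show that $\liminf D(\phi_k)^{1/k}\ge1+\chi\gamma$ almost surely, for every $0<\chi<\chi_*$. This proves part 2 and the lower bound in part 3.

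For the upper bound, use
$$r(\phi_{k+1})\le(1+\gamma)r(\phi_k)+C+|U_{k+1}|.$$
It implies that $(1+\gamma)^{-k}r(\phi_k)$ is almost surely bounded. ∎

*Proof of Proposition 3.3.* Choose $b_1>b$ with $(n-1)b_1<\liminf\langle s,\nabla r\rangle$. By (A4), $\mathrm{Hess}\,r\le b_1$ outside a ball. For large $r(x)$ we then have
$$r(\mathrm{Exp}_xv)-r(x)\le\langle\nabla r,v\rangle+\tfrac{b_1}2|v^\perp|^2+C|v|^3.$$
For $|v|\le1$, this follows by integrating (4.1), since $|u(t)-u(0)|\le b_1t$. For $|v|>1$, it follows from the triangle inequality.

The increment $\Delta=r(\phi_1)-r(x)$ thus satisfies
$$\mathbb E_x\Delta\le-\gamma\langle s,\nabla r\rangle+(n-1)b_1\gamma+O(\gamma^{3/2})\le-c\gamma$$
outside a ball, for small $\gamma$. Moreover, $|\Delta|\le\gamma\sup|s|+|U_1|$ has uniformly bounded exponential moments.

Use $e^{\varepsilon\Delta}\le1+\varepsilon\Delta+\varepsilon^2\Delta^2e^{|\Delta|}$ for $\varepsilon\le1$. For small $\varepsilon$, the function $V=e^{\varepsilon r}$ satisfies $PV\le\lambda V+C$ with $\lambda<1$. Apply (A7). ∎

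*Proof of Theorem 3.2.* Part 2 follows from Proposition 3.3, since $\langle\nabla f,\nabla r\rangle\ge(f-f(o))/r$.

For part 1, rescale the metric so that $\kappa=1$. This only changes $b$ and $\gamma$. Convexity along geodesics gives
$$|\nabla f(\mathrm{Exp}_xv)|\ge\tfrac12|\nabla f(x)|\qquad\text{if }\angle(v,\nabla f(x))\le\pi/3.\tag{4.5}$$

**Step 1: escape when $\log(1+|\nabla f|)=o(r)$.** By (4.3), there is $\Lambda$, independent of $o$, such that $P\Xi\le\Xi/4$ wherever $|\nabla f|\ge\Lambda$. Since $f$ is not Lipschitz, we may choose $o$ with $|\nabla f(o)|\ge2\Lambda$. By (4.5), $P\Xi\le\Xi/4$ on the cone
$$\mathcal C=\{y\ne o:\angle(\mathrm{Log}_oy,\nabla f(o))\le\pi/3\}.$$

Start from a distant point $x$ for which this angle is at most $\pi/6$. Let $\tau$ be the exit time from $\mathcal C$. Then
$$\mathbb E_x[\Xi(\phi_k);\tau\ge k]\le4^{-k}\Xi(x).$$
With probability at least $1-2\Xi(x)^{1/2}$, we therefore have $\Xi(\phi_k)\le2^{-k}\Xi(x)^{1/2}$ for all finite $k\le\tau$. Since $\Xi=(\cosh r)^{-1/4}$, this implies
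$$r(\phi_k)\ge R_k:=r(x)/2+2k-1\qquad(k\le\tau).\tag{4.6}$$

Call a step $v$ from a point at distance $r$ *regular* if $|v|\le e^{r/16}$ and $|v^\perp|\ge e^{-r/16}$. For large $r$, the growth assumption and the Gaussian law show that a step is regular with probability at least $1-Ce^{-r/16}$.

For a regular step, $\sin\vartheta\ge e^{-r/8}$. By (4.2), the entire geodesic segment stays at distance at least
$$r-\log(8/\sin^2\vartheta)\ge r/2$$
from $o$. By (A3), it subtends at $o$ an angle at most $e^{r/16}/\sinh(r/2)\le e^{-r/4}$.

The probability that, for some $k$, an irregular step is taken from $\phi_k$ while $r(\phi_k)\ge R_k$ is at most $C\sum_ke^{-R_k/16}$. If this does not happen and (4.6) holds, the total angular displacement up to $\tau$ is at most $\sum_ke^{-R_k/4}<\pi/6$. Hence $\tau=\infty$ and $\phi_k\to\infty$.

Thus $F(x)=\mathbb P_x(\phi_k\to\infty)$ is at least $1/2$ on a nonempty open set. The transition density is positive and continuous, so $F=PF$ has a positive lower bound on every ball. By Lévy's zero–one law, $F(\phi_k)\to0$ almost surely on the event that $\phi_k\not\to\infty$. On that event some ball is visited infinitely often, so the event is null.

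**Step 2: geometric ergodicity forces the growth assumption.** Suppose that ULA is geometrically ergodic, with invariant law $\pi$. By (A8),
$$|P^k(x,B)-\pi(B)|\le W(x)\varrho^k,\qquad\pi(W)<\infty,\quad\varrho<1.$$
Take a ball $B$ with $\pi(B)\ge3/4$. Proposition 4.5(2) gives $P^k(x,B)\le C^{k+1}e^{-r(x)/4}$. For large $r(x)$, this is at most $1/4$ when $k=\lfloor c\,r(x)\rfloor$.

It follows that $W\ge ce^{\varepsilon r}$ outside a ball, for some $\varepsilon>0$. Hence $\pi(e^{\varepsilon r})<\infty$.

The first step satisfies $|v|\le r(\phi_0)+r(\phi_1)$ and $\mathbb E_x|v|\ge\gamma|\nabla f(x)|$. Jensen's inequality, Cauchy–Schwarz and stationarity give
$$\int e^{\varepsilon\gamma|\nabla f|/2}\,d\pi\le\mathbb E_\pi e^{\varepsilon|v|/2}\le\pi(e^{\varepsilon r})<\infty.$$

By (A4), the Jacobian of $\mathrm{Exp}$ grows at most exponentially. From $\pi\ge\int_BP(x,\cdot)\,\pi(dx)$ we obtain $\pi\ge ce^{-Cr^2}\mathrm{vol}$. By (4.5) and (A1), the unit ball around any $x$ contains a set of volume at least $c$ on which $|\nabla f|\ge|\nabla f(x)|/2$. Therefore
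$$\exp\big(\varepsilon\gamma|\nabla f(x)|/4-C(1+r(x))^2\big)\le C.$$
So $|\nabla f|\le C(1+r^2)$. Step 1 now shows that the chain escapes, a contradiction. ∎

*Proof of Theorem 3.4.* For both divergence statements, apply Proposition 4.6 with $\sigma_k=\gamma_k$. In part 2, choose $1/a<\chi<1$. The law of $\phi_{k_0}$ has full support and $\sum\gamma_k=\infty$, so divergence has positive probability.

Now let $a\le1$, and take $o$ to be the minimizer. Write $r_k=r(\phi_k)$ and $Z_k=C+|U_{k+1}|$. The step $v_k$ satisfies
$$|v_k-\gamma_k\mathrm{Log}_{\phi_k}o|\le\gamma_kZ_k.$$
The triangle inequality gives
$$\frac{r_{k+1}}{k+1}\le\frac{r_k}k+\frac{Z_k}{k(k+1)}.$$
Hence $T=\sup_k\gamma_k(r_k+Z_k)$ is almost surely finite.

By (A4), all exponential maps are $L$-Lipschitz on tangent balls of radius $T$, for a finite random $L$. Since $\gamma_k\le1$,
$$r_{k+1}\le(1-\gamma_k)r_k+L\gamma_kZ_k\le\max(r_k,LZ_k).$$
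Thus $r_k=O(\sqrt{\log k})$ almost surely.

Using $\mathrm{Hess}(r^2/2)\le1+br$, and (3.1) with $m=1$ and $\nabla f(o)=0$, we obtain
$$\mathbb E[r_{k+1}^2\mid\phi_1,\dots,\phi_k]\le r_k^2-2\gamma_kr_k^2+C\gamma_k^2(1+r_k)^3.$$
The last term is almost surely summable. By the Robbins–Siegmund theorem [20], $r_k^2$ converges and $\sum\gamma_kr_k^2<\infty$ almost surely. Therefore $r_k\to0$. ∎

*Proof of Theorem 3.5.* We check the assumptions of Theorem 2.3(1). A nonzero step has direction $\pm\iota_xU_1/|U_1|$, so H2 holds with $M'=2$ and $p=0$. Since $f$ is coercive, $|\alpha(x,u)|\to\infty$ as $|u|\to\infty$, uniformly for $x$ in a ball. This gives H4.

For H3, put $Y=\mathrm{Exp}_x(h\iota_xU_1)$. It suffices to show that $|f(Y)-f(x)|\to\infty$ in probability as $x\to\infty$. By (A1), $Y$ has a uniformly bounded density with respect to volume. Also $d(x,Y)=h|U_1|$. We therefore only need that, for fixed $R,L$, the volume of
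$$Z=\{y:d(x,y)\le R,\ |f(y)-f(x)|\le L\}$$
tends to zero.

By (3.1), for large $r(x)$ each ray from $o$ meets $Z$ inside an interval of length at most
$$\ell=\frac{2L}{m(r(x)-R)-|\nabla f(o)|}.$$
The polar volume density is nondecreasing along rays. Compare with the unit segment following the last point of $Z$ on each ray. This gives
$$\mathrm{vol}(Z)\le\ell\,\mathrm{vol}\{y:d(x,y)\le R+1\}\le C\ell\longrightarrow0,$$
where the second inequality uses (A4). ∎

## References

1. J. Armstrong and T. King. Anomalous recurrence properties of Markov chains on manifolds of negative curvature. arXiv:2011.03827, 2020.
2. A. Avez. Variétés riemanniennes sans points focaux. *C. R. Acad. Sci. Paris*, 270, 1970.
3. K. Bharath, A. Lewis, A. Sharma and M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. *J. Mach. Learn. Res.*, 26, 2025.
4. S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control*, 58, 2013.
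5. P. Bougerol. Théorème central limite local sur certains groupes de Lie. *Ann. Sci. École Norm. Sup.*, 14, 1981.
6. M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
7. X. Cheng, J. Zhang and S. Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. *NeurIPS*, 2022.
8. C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
9. A. Durmus, P. Jiménez, É. Moulines and S. Said. On Riemannian stochastic approximation schemes with fixed step-size. *AISTATS*, 2021.
10. R. Gangolli and V. S. Varadarajan. *Harmonic Analysis of Spherical Functions on Real Reductive Groups*. Springer, 1988.
11. A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
12. A. Gissler, A. Durmus and A. Auger. On the irreducibility and convergence of a class of nonsmooth nonlinear state-space models on manifolds and their applications to zeroth-order optimization. arXiv:2402.06447, 2024.
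13. R. E. Greene and H. Wu. *Function Theory on Manifolds Which Possess a Pole*. Springer, 1979.
14. L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
15. S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.
16. J. Li, K. Balasubramanian and S. Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. *Math. Oper. Res.*, 48, 2023.
17. M. Li and M. A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 29, 2023.
18. S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.
19. Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17, 2017.
20. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
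21. G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 2, 1997.
22. G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2, 1996.
23. K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

## Appendix A. Background

Facts (A1)–(A4) are standard comparison results [6, 13].

**(A1)** On a Hadamard manifold, $\mathrm{Exp}_x$ is a diffeomorphism that decreases neither distances nor volumes. The polar volume density is nondecreasing along rays. The function $r$ is convex, and $r^2/2$ is $1$-strongly convex.

**(A2)** Let $G\ge0$ be continuous, and let $\psi''=G\psi$, $\psi(0)=0$, $\psi'(0)=1$. If all radial curvatures are at most $-G(r)$, then $\mathrm{Hess}\,r\ge\psi'(r)/\psi(r)$ on $(\nabla r)^\perp$. If they are at least $-G(r)$, the reverse inequality holds.

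**(A3)** Suppose that $\sec\le-1$. If the unit vector $\theta$ makes an angle $\vartheta$ with $\mathrm{Log}_xo$, then
$$\cosh r(\mathrm{Exp}_x(t\theta))\ge\cosh r(x)\cosh t-\sinh r(x)\sinh t\cos\vartheta.$$
Seen from $o$, a unit-speed curve has angular speed at most $1/\sinh r$.

**(A4)** Suppose that $-b^2\le\sec\le0$. Then $\mathrm{Hess}\,r\le b\coth(br)$ and $\mathrm{Hess}(r^2/2)\le1+br$. On the tangent ball of radius $T$, the map $\mathrm{Exp}_x$ is Lipschitz with constant $\sinh(bT)/(bT)$.

**(A5)** The Liouville measure $\mathrm{vol}(dx)\,dv$ is invariant under the geodesic flow and under $v\mapsto-v$. It is therefore invariant under $(x,v)\mapsto(y,\mathrm{Log}_yx)$, where $y=\mathrm{Exp}_xv$.

**(A6)** Let $\mathsf X=G/K$ be symmetric of noncompact type, with $K$ the stabilizer of $o$ and $\mathfrak p=T_o\mathsf X$. For $Y\in\mathfrak p$, let $Y^+$ be its $K$-conjugate in the closed positive Weyl chamber. The map $Y\mapsto Y^+$ preserves norms and is positively homogeneous and $1$-Lipschitz. The half-sum $\varpi$ of the positive roots, counted with multiplicity, satisfies $\varpi(Y^+)\ge c|Y|$.

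Harish-Chandra's function $\Xi_G$ is positive, bi-$K$-invariant and invariant under inversion. It satisfies
$$\int_K\Xi_G(gkh)\,dk=\Xi_G(g)\,\Xi_G(h),\qquad
e^{-\varpi(Y^+)}\le\Xi_G(\exp Y)\le C(1+|Y|)^Ce^{-\varpi(Y^+)}.$$
As a function on $\mathsf X$, it is an average of exponentials of a fixed multiple of Busemann functions, so its logarithm is Lipschitz. See [15, Chapter IV] and [10, Section 4.6].

**(A7)** Under H5, the chain (1.2) is irreducible and aperiodic, and compact sets are small [12, Theorem 3.1]. It is therefore geometrically ergodic if $PV\le\lambda V+C$ for some $\lambda<1$ and some continuous $V\ge1$ tending to infinity [18, Theorem 15.0.1].

**(A8)** For an irreducible, aperiodic, geometrically ergodic chain with invariant law $\pi$, there are $\varrho<1$ and $W:\mathsf X\to[1,\infty]$ with $\pi(W)<\infty$ and $\|P^k(x,\cdot)-\pi\|_{\mathrm{TV}}\le W(x)\varrho^k$. If the chain is reversible, it has a spectral gap in $L^2(\pi)$ [21, Section 2].
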